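# A Worst-Case Error Plateau for Non-Smooth Strongly Monotone Inclusions with a Mismatched Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the adjoint of a linear operator $D$ is replaced by a surrogate $V^*$, primal-dual algorithms address the inclusion $0\in Ax+V^*\partial g(Dx)$. We determine how fast it can be solved when $g$ is convex and $G$-Lipschitz, and both $A$ and the whole inclusion are $\mu$-strongly monotone. Suppose that $\|D\|,\|V\|\le\Lambda$ and $\|V-D\|\le\delta\le\Lambda$. After $n$ proximal or subgradient calls to $g$, the best dimension-free worst-case distance to the solution is, up to absolute constants, $(G/\mu)\min\{\Lambda/n+\delta,\ \Lambda/\sqrt n\}$. It thus stalls between $n=\Lambda/\delta$ and $n=(\Lambda/\delta)^2$, and then follows the subgradient rate, however small $\delta>0$ is. The lower bound covers randomized methods that know $A$, $D$, and $V$, and it holds for inclusions that are themselves strongly convex minimization problems. If $g$ is replaced by its Moreau envelope, the plateau persists for superexponentially small smoothing parameters. For polynomially small parameters, we prove upper and lower bounds that both decay as $n^{-1/2}$, up to logarithms, but differ in their dependence on $\delta$.

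**Key words.** Adjoint mismatch, primal-dual algorithms, oracle complexity, lower bounds, monotone inclusions, proximity operator.

**AMS subject classifications.** 47H05, 65K10, 90C25, 90C60

## 1. Introduction.

Reconstruction problems in imaging often involve a non-smooth convex function $g$ composed with a linear operator $D$. Primal-dual algorithms are efficient on such problems because they use the proximity operator of $g$. For a strongly convex objective, the accelerated Chambolle-Pock algorithm [4] is within distance $O(1/n)$ of the solution after $n$ iterations. Methods that only see subgradients of the objective are limited to the order $1/\sqrt n$ [13]. Lower bounds for methods that exploit composite structure can be found in [2, 14, 16].

In tomography, the backprojector is commonly a surrogate $V^*$ for the adjoint $D^*$ [17]. Chouzenoux, Contreras, Pesquet, and Savanier [6] analyzed several primal-dual schemes under such an *adjoint mismatch*. When the mismatch affects the non-smooth term, they replace $g$ by its Moreau envelope of parameter $\varepsilon>0$. They prove convergence if $4\varepsilon\lambda_{\min}\ge\|V-D\|^2$, where $\lambda_{\min}$ is the monotonicity modulus of the linear term [6, Proposition 5.2]. They also show that the fixed point exists and is unique as soon as the mismatched primal operator is strongly monotone, with no lower bound on $\varepsilon$ [6, Proposition 5.3(ii)(c)]. Acceleration and convergence rates are left open in their conclusion.

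The available rates rely on smoothness. Lorenz and Schneppe [10] and Naldi and Schneppe [12] obtain linear convergence of mismatched Chambolle-Pock and Douglas-Rachford methods when both the primal and the dual function are strongly convex. The case of a single strongly convex function is raised in [10]. In [7, 15], the mismatched term is a Lipschitz operator. Lower bounds for computing without an adjoint have been developed for linear problems [5, 8], where the difficulty lies in the restricted access to the matrix. We are not aware of earlier optimal rates for strongly monotone inclusions whose mismatched term is non-smooth.

This paper asks what can be achieved under the hypothesis that gives existence and uniqueness in [6], namely strong monotonicity of the mismatched primal operator. We also assume that $g$ is Lipschitz and that the remaining operator $A$ is strongly monotone. Without smoothing, and with the notation of the abstract, the optimal worst-case error in units of $G/\mu$ has three regimes.

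| Number of calls to $g$ | Order of the error |
|---|---|
| $n\le\Lambda/\delta$ | $\Lambda/n$ |
| $\Lambda/\delta\le n\le(\Lambda/\delta)^2$ | $\delta$ |
| $n\ge(\Lambda/\delta)^2$ | $\Lambda/\sqrt n$ |

These are also the best bounds that hold uniformly in $\varepsilon>0$. Acceleration therefore works down to the level $\delta G/\mu$ of the known bound on the bias. Below a fixed fraction of that level, the proximity operator gives no worst-case advantage over subgradients.

The main step is the construction of a function $g$ that has a simple form near the range of $D$, but whose proximity operator discloses only one new direction per call. The operators in this example are known and perfectly conditioned, so neither exact adjoints nor linear solves help.

Section 2 sets out the problem and the computational model. Section 3 contains the lower bounds. Section 4 gives an algorithm that attains them in the non-smooth case. Section 5 examines how far a small amount of smoothing shortens the plateau.

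## 2. Preliminaries.

### 2.1. Notation and background.

We follow [3] for convex analysis and monotone operators. The spaces $\mathcal H$ and $\mathcal L$ are separable real Hilbert spaces, and $t_+=\max\{t,0\}$.

Let $g\colon\mathcal L\to\mathbb R$ be convex and $G$-Lipschitz. Its Moreau envelope of parameter $\gamma>0$ is denoted by ${}^\gamma g$, and ${}^0g=g$. For every $\gamma\ge0$, we have $g-\gamma G^2/2\le{}^\gamma g\le g$ and
$$u\in\partial\,{}^\gamma g(z)\quad\Leftrightarrow\quad u\in\partial g(z-\gamma u).\tag{2.1}$$
Any such $u$ satisfies $\|u\|\le G$. We denote by $\mathcal O_g(z,\gamma)$ the one of least norm. If $\gamma>0$, it is the only one, and it equals $(z-\operatorname{prox}_{\gamma g}z)/\gamma$. One call to $\mathcal O_g$ thus provides a proximal step on $g$ or $g^*$ with any step size, or a subgradient of $g$.

### 2.2. Problem statement.

Let $A\colon\mathcal H\to2^{\mathcal H}$, let $D,V\colon\mathcal H\to\mathcal L$ be bounded and linear, and let $\varepsilon\ge0$. We look for $\widetilde x$ such that
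$$0\in T\widetilde x,\qquad T=A+V^*\circ\partial\,{}^\varepsilon g\circ D.\tag{2.2}$$
The twice mismatched problem of [6, section 5] corresponds to $\varepsilon>0$ and $A=\partial f+\overline K(H\cdot-y)$, where $\overline K$ is a surrogate for $H^*$.

**Assumption 2.1.** *The constants $\mu,G,\Lambda>0$ and $\delta\in[0,\Lambda]$ are such that:*

(i) *$A$ is maximally monotone and $\mu$-strongly monotone;*

(ii) *$g$ is convex and $G$-Lipschitz;*

(iii) *$\|D\|\le\Lambda$, $\|V\|\le\Lambda$, and $\|V-D\|\le\delta$;*

(iv) *$T$ is $\mu$-strongly monotone and has a zero $\widetilde x$, which is then unique.*

Under (i)–(iii), the operator $A+\partial({}^\varepsilon g\circ D)$ is maximally and strongly monotone. The matched problem therefore has a solution pair $(\widehat x,\widehat u)$:
$$-D^*\widehat u\in A\widehat x,\qquad \widehat u\in\partial\,{}^\varepsilon g(D\widehat x).\tag{2.3}$$
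Let $\widetilde u\in\partial\,{}^\varepsilon g(D\widetilde x)$ satisfy $-V^*\widetilde u\in A\widetilde x$. We call it a *dual solution* to (2.2). Monotonicity gives $\mu\|\widetilde x-\widehat x\|^2\le\langle(D-V)^*\widetilde u,\widetilde x-\widehat x\rangle$. This yields the bias bound of [10, Theorem 1.2],
$$\|\widetilde x-\widehat x\|\le\delta G/\mu.\tag{2.4}$$

An *$n$-call method* knows $A$, $D$, $V$, $\varepsilon$, and the constants in Assumption 2.1. It makes $n$ adaptive calls to $\mathcal O_g$ and returns a point $x^{\rm out}\in\mathcal H$. Its queries and its output are arbitrary measurable functions of the previous answers and of a random seed. For fixed $(\mu,G,\Lambda,\delta,\varepsilon)$, we set
$$\mathcal E_n=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\,\|x^{\rm out}-\widetilde x\|,\tag{2.5}$$
where the instances are those satisfying Assumption 2.1.

## 3. Lower bounds for the mismatched inclusion.

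### 3.1. Chain functions.

In this section, $n\ge1$ is fixed, $N=2n$, $\mathcal H=\ell^2$, and $\mathcal L=\ell^2\times\ell^2$. Our functions depend on indices $i_1<\dots<i_N$ that are hidden from the method. For $v\in\ell^2$, we write $v_j$ for the coordinate of index $i_j$.

**Definition 3.1.** *Let $\zeta>0$. A convex Lipschitz function $g$, parametrized by $(i_1,\dots,i_N)$, is a $\zeta$-chain if the following holds for every $k\in\{1,\dots,n\}$. There is a convex Lipschitz function $g_k$, determined by $i_1,\dots,i_k$, such that*
$$\mathcal O_g((v,s),\gamma)=\mathcal O_{g_k}((v,s),\gamma)$$
*for all $\gamma\ge0$ and all $(v,s)$ with $|v_j|<\zeta$ and $|s_j|<\zeta$ for $k\le j\le N$.*

The next lemma is a version of the resisting oracle argument [13]. A tolerance $\zeta$ is used to handle randomization, as in [16].

**Lemma 3.2.** *Let $g$ be a $\zeta$-chain, let $A,D,V$ be independent of the hidden indices, and let $\varpi\in\,]0,1[$. For every $n$-call method, the indices can be chosen so that, with probability at least $1-\varpi$, we have $|x^{\rm out}_j|<\zeta$ for $n<j\le N$.*

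*Proof.* Run the method while answering its $k$-th query with $\mathcal O_{g_k}$. This query is then a function of the seed and of $i_1,\dots,i_{k-1}$. Its coordinates tend to zero for every seed. Hence we can fix a deterministic index $i_k>i_{k-1}$ such that, with probability at least $1-\varpi/(n+1)$, all coordinates of index at least $i_k$ have modulus less than $\zeta$, in both components of the query.

Choose $i_{n+1}$ in the same way for the output, and complete the increasing sequence arbitrarily. On the intersection of these $n+1$ events, Definition 3.1 shows by induction that the run coincides with the run on $g$. ∎

### 3.2. The hard function.

We start from the classical maximum of coordinates [13] and add an $\ell^1$-type term on a second channel, which $D$ feeds and $V^*$ ignores. This term does not change $T$. It does raise the function on the range of $D$, which leaves room to insert further convex pieces below it. These pieces are inactive near the range of $D$, but they prevent a proximal step from reaching more than one new coordinate.

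**Notation 3.3.** *Let $a,\eta>0$ and $\sigma\in[1/n,1]$. Set $A=\mathrm{Id}$ and*
$$Dx=\eta\,\big(x,\ \sigma\sqrt N\,x\big),\qquad Vx=(ax,0).$$
*Define the numbers*
$$c_j=\frac{a\eta}{4n}\Big(\sigma\Big(1-\frac1N\Big)\Big)^{j-1},\qquad \kappa=\frac{a\eta\,\sigma^n}{64n^2},\qquad \zeta=\min\Big\{\frac{\kappa}{2\sqrt N},\frac a{20n}\Big\},$$
*and the functions*
$$m_k(v)=\max_{1\le j\le k}(v_j+c_j),\qquad \rho_k(s)=\frac1{\sqrt N}\sum_{j=1}^k(|s_j|-\zeta)_+,\qquad\rho_0=0.$$
*Finally, let*
$$h(v,s)=m_N(v)+\rho_N(s),\qquad h_k(v,s)=c_{k+1}+\zeta+\rho_{k-1}(s),$$
$$g=\max\{h,h_1,\dots,h_n\}.\tag{3.1}$$

The functions $m_k$ and $\rho_k$ are convex and $1$-Lipschitz. Hence $h$ and $g$ are convex and $\sqrt2$-Lipschitz.

**Proposition 3.4.** *With Notation 3.3 and $\varepsilon\in[0,\kappa]$, the following hold.*

(i) *$g$ is a $\zeta$-chain.*

(ii) *For every $x\in\mathcal H$ and $k\in\{1,\dots,n\}$, $h(Dx)\ge h_k(Dx)+3\kappa$.*

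(iii) *$T$ is the subdifferential of the $1$-strongly convex function $x\mapsto\frac12\|x\|^2+\frac a\eta\,{}^\varepsilon m_N(\eta x)$.*

(iv) *The zero of $T$ is $\widetilde x=-ap$, where $p$ is supported on the hidden indices, $\sum_jp_j=1$, and $\frac1{4n}\le p_j\le\frac3{4n}$.*

*Proof.* (i) Let $g_k=\max\{m_k(v)+\rho_{k-1}(s),h_1,\dots,h_k\}$, and consider the open set
$$\Omega_k=\{(v,s)\mid |v_j|<\zeta\text{ for }k<j\le N,\ \ |s_j|<\zeta\text{ for }k\le j\le N\}.$$
On $\Omega_k$ we have $\rho_l=\rho_{k-1}$ for all $l\ge k-1$. Since $(c_j)$ decreases, it follows that $h_l\le h_k$ for $l>k$, and that $v_j+c_j+\rho_N(s)\le h_k(v,s)$ for $j>k$. Thus $g=g_k$ on $\Omega_k$.

Let $z\in\Omega_k$ and $u=\mathcal O_{g_k}(z,\gamma)$. The function $g_k$ does not depend on the coordinates constrained in $\Omega_k$, so $u$ vanishes on them and $z-\gamma u\in\Omega_k$. The subdifferentials of $g$ and $g_k$ agree at this point. By (2.1), $u=\mathcal O_g(z,\gamma)$.

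(ii) Write $(v,s)=Dx$, so that $s=\sigma\sqrt N\,v$, and let $t=m_N(v)$. Then $|v_j|\ge(c_j-t)_+$ for every $j$. Consequently,
$$h(Dx)-h_k(Dx)\ge\varphi(t)-c_{k+1}-(1+\sqrt N)\zeta,\qquad \varphi(t)=t+\sigma\sum_{j=k}^N(c_j-t)_+.\tag{3.2}$$
If $t\ge0$, then $\varphi(t)\ge t+\sigma(c_k-t)\ge\sigma c_k$, because $\sigma\le1$. On $]-\infty,0]$, the function $\varphi$ is affine with slope $1-\sigma(N-k+1)\le1-\sigma n\le0$. Hence $\varphi\ge\sigma c_k$ on all of $\mathbb R$. Moreover, since $(1-1/N)^{n-1}\ge1/2$,
$$\sigma c_k-c_{k+1}=\frac{\sigma c_k}N\ge\frac{\sigma c_n}N\ge\frac{a\eta\,\sigma^n}{16n^2}=4\kappa.$$
The claim follows from (3.2) and $(1+\sqrt N)\zeta\le\kappa$.

(iii) Each function $h-h_k$ is $\sqrt2$-Lipschitz. If $\|u\|\le\sqrt2$, then (ii) gives
$$(h-h_k)(Dx-\varepsilon u)\ge3\kappa-2\varepsilon>0,$$
so $g=h$ near $Dx-\varepsilon u$. All subgradients of $g$ and $h$ have norm at most $\sqrt2$. Therefore (2.1) yields $\partial\,{}^\varepsilon g(Dx)=\partial\,{}^\varepsilon h(Dx)$. As $h$ is separable in $(v,s)$, we obtain
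$$Tx=x+a\,\partial\,{}^\varepsilon m_N(\eta x).$$

(iv) Let $\overline c$ be the mean of $c_1,\dots,c_N$, and set
$$p_j=\frac1N+\frac{c_j-\overline c}{a\eta+\varepsilon}.$$
These numbers sum to one, and $|c_j-\overline c|\le c_1$ gives the stated bounds. At $v=-(a\eta+\varepsilon)p$, all the numbers $v_j+c_j$ are equal, so $p\in\partial m_N(v)$. By (2.1), $p\in\partial\,{}^\varepsilon m_N(-a\eta p)$, that is, $0\in T(-ap)$. ∎

### 3.3. Lower error bounds.

The first two cases of the next theorem come from Proposition 3.4. The third is the usual barrier for matched problems. We prove it in the present model by adapting the chain with alternating links of [2, 16].

**Theorem 3.5.** *Let $n\ge1$ and $\varpi\in\,]0,1[$. Suppose that one of the following holds:*

(i) *$r=\min\{\delta,\Lambda/\sqrt n\}$, $\delta>0$, and $\mu\varepsilon\le2^{-9}\delta^2n^{-n-2}$;*

(ii) *$r=\delta/\sqrt n$, $\delta>0$, and $\mu\varepsilon\le2^{-9}\delta^2n^{-5/2}$;*

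(iii) *$r=\Lambda/n$ and $\mu\varepsilon\le2^{-9}\Lambda^2n^{-2}$.*

*Then, for every $n$-call method, there is an instance satisfying Assumption 2.1 on which, with probability at least $1-\varpi$,*
$$\|x^{\rm out}-\widetilde x\|\ge\frac{G\,r}{20\mu}.$$
*In this instance, $A=\mu\,\mathrm{Id}$ and $T$ is a subdifferential. In particular, $\mathcal E_n\ge Gr/(20\mu)$.*

*Proof.* Replace a triple $(\mathrm{Id},g,\varepsilon)$ by $\big(\mu\,\mathrm{Id},\frac{G^2}{4\mu}g(\frac{2\mu}G\,\cdot),\varepsilon/\mu\big)$. This multiplies the solution by $G/(2\mu)$ and the Lipschitz constant by $G/2$, and each oracle simulates the other with one call. We may thus assume that $\mu=1$ and $G=2$, and prove the bound $r/10$.

For the instance of Notation 3.3 with $\varepsilon\le\kappa$, Lemma 3.2 and Proposition 3.4 give, with probability at least $1-\varpi$,
$$\|x^{\rm out}-\widetilde x\|\ge\sqrt n\Big(\frac a{4n}-\zeta\Big)\ge\frac a{5\sqrt n}.\tag{3.3}$$
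In cases (i) and (ii), we take $a=r\sqrt n/2$, so that the right-hand side equals $r/10$. Note that $\delta/2\le a=\|V\|\le\Lambda/2$. It remains to choose $\eta$ and $\sigma$.

(i) Let $\eta=a$ and $\sigma=1/n$. Then
$$\|D\|=a\sqrt{1+2/n}\le\Lambda,\qquad\|V-D\|=a\sqrt{2/n}\le\delta,\qquad\kappa\ge2^{-8}\delta^2n^{-n-2}\ge\varepsilon.$$

(ii) Here $a=\delta/2$. Let $\eta=a/\sqrt N$ and $\sigma=1$, so that $Dx=(\eta x,ax)$. Both $\|D\|$ and $\|V-D\|$ are at most $\sqrt2\,a\le\delta$, and $\kappa=\delta^2n^{-5/2}/(256\sqrt2)\ge\varepsilon$.

(iii) Let $a=\Lambda/\sqrt2$ and $Vx=Dx=(ax,ax)$. With the constant $v_0=a^2N^{-3/2}$ and $j$ ranging over $\{1,\dots,N\}$, define
$$g(v,s)=\frac1{\sqrt N}\Big(\sum_{j\text{ odd}}(v_{j-1}-v_j-2\zeta)_++\sum_{j\text{ even}}(s_{j-1}-s_j-2\zeta)_+\Big),$$
where $\zeta>0$ is chosen below. Distinct terms involve disjoint variables, so $g$ is $\sqrt2$-Lipschitz and $\mathcal O_g$ acts term by term. The terms with $j>k$ vanish near every query considered in Definition 3.1. Thus $g$ is a $\zeta$-chain, with $g_k$ the sum of the terms with $j\le k$.

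The solution $\widetilde x$ minimizes $F=\frac12\|\cdot\|^2+{}^\varepsilon g\circ D$. Let $F^\circ$ be the same function with $\varepsilon=\zeta=0$. Its minimizer $x^\circ$ is supported on the hidden indices, with $x_j^\circ=aN^{-3/2}$. Indeed, at this point the argument of every positive part is zero, and the subgradients $(N+1-j)/N\in[0,1]$ satisfy the optimality condition.

We have $0\le F^\circ-F\le\varepsilon+2\sqrt N\zeta$. Adding the strong convexity inequalities at the two minimizers gives
$$\|\widetilde x-x^\circ\|^2\le\varepsilon+2\sqrt N\zeta.$$
For small enough $\zeta$, it follows that $\|\widetilde x-x^\circ\|+\sqrt n\,\zeta\le\Lambda/(10n)$. The last $n$ hidden coordinates of $x^\circ$ form a vector of norm $\Lambda/(4n)$. By Lemma 3.2, the error is at least $\Lambda/(4n)-\Lambda/(10n)\ge r/10$ with probability at least $1-\varpi$.

The bound on $\mathcal E_n$ follows by letting $\varpi\to0$. ∎

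*Remark 3.6.* For deterministic methods, $\mathcal H=\mathbb R^{4n+1}$ suffices. Replace the hidden coordinate vectors by an orthonormal family. Choose its $k$-th vector orthogonal to both components of the first $k$ queries, and its last $n$ vectors orthogonal to all queries and to the output.

In the matched case, the $O(1/n)$ rate only requires a bound on a dual solution. With a mismatch, such a bound gives no uniform rate at all.

**Corollary 3.7.** *Let $\varepsilon=0$ and $\delta>0$. In Assumption 2.1(ii), allow any finite Lipschitz constant, and require instead that every dual solution to (2.2) have norm at most $G$. Then $\mathcal E_n\ge\delta G/(20\mu)$ for every $n$.*

*Proof.* Assume again that $\mu=1$ and $G=2$. In Notation 3.3, take $a=\eta=\delta\sqrt n/2$ and $\sigma=1/n$. Let $S(v,s)=(\sqrt n\,v,s)$, and replace $(g,D,V)$ by $(g\circ S,S^{-1}D,S^{-1}V)$. This leaves $T$ unchanged.

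The new operators are $x\mapsto(\delta x/2,\delta x/\sqrt2)$ and $x\mapsto(\delta x/2,0)$, which satisfy Assumption 2.1(iii). Every dual solution has the form $(\sqrt n\,p,\tau)$ with $\|\tau\|\le1$. Since $n\|p\|^2\le n\max_jp_j\le3/4$, its norm is less than $2$.

The proof of Proposition 3.4(i), applied on $S^{-1}\Omega_k$, shows that $g\circ S$ is a $(\zeta/\sqrt n)$-chain. Thus (3.3) holds, and its right-hand side is $\delta/10$. ∎

## 4. The mismatched accelerated primal-dual algorithm.

### 4.1. The algorithm.

Let $\beta\ge0$, $x_0\in\mathcal H$, $u_0=0$, and $e_0=0$. Subscripts now denote iteration numbers. With $\alpha_k=\mu(k-1)/2$, consider

**Mismatched accelerated iterations:**
$$\text{for }k=1,2,\dots\quad\left\lfloor\begin{aligned}x_k&=(A+\alpha_k\mathrm{Id})^{-1}\Big(\alpha_kx_{k-1}-V^*u_{k-1}-\tfrac{k-1}k\,e_{k-1}\Big)\\ u_k&=\mathcal O_g\Big(Dx_k+\tfrac\beta k\,u_{k-1},\ \varepsilon+\tfrac\beta k\Big)\\ e_k&=V^*u_k-V^*u_{k-1}.\end{aligned}\right.\tag{4.1}$$

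Each iteration applies $D$, $V^*$, $\mathcal O_g$, and $(A+\alpha_k\mathrm{Id})^{-1}$ once, and $D^*$ is never used. For $\beta>0$, this is a mismatched variant of the accelerated method of [4], with extrapolation in the dual variable. For $\beta=0$, it is a subgradient form of the forward-reflected-backward method [11], with weights of the kind used in [9].

### 4.2. Convergence properties.

All our upper bounds rest on the following estimate.

**Lemma 4.1.** *Let $(x_k)_{k\ge0}$ and $(e_k)_{k\ge0}$ be sequences in $\mathcal H$ with $e_0=0$, and set*
$$w_k=\alpha_k(x_{k-1}-x_k)+e_k-\tfrac{k-1}k\,e_{k-1}.$$

(i) *Let $x^\star\in\mathcal H$ and $\nu_k\in\mathbb R$ satisfy $\frac\mu2\|x_k-x^\star\|^2\le\langle w_k,x_k-x^\star\rangle+\nu_k$ for $1\le k\le n$. Then*
$$\frac{\mu n(n+1)}8\|x_n-x^\star\|^2\le\sum_{k=1}^n\Big(\frac2\mu\|e_k\|^2+k\nu_k\Big).\tag{4.2}$$

(ii) *Under Assumption 2.1, if $w_k\in Tx_k$ and $\|e_k\|\le R$ for $1\le k\le n$, then $\|x_n-\widetilde x\|\le4R/(\mu\sqrt{n+1})$.*

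*Proof.* (i) Let $\Psi_k=\frac{\mu k(k+1)}4\|x_k-x^\star\|^2-k\langle e_k,x_k-x^\star\rangle$. Multiplying the hypothesis by $k$ and expanding gives
$$\begin{aligned}\Psi_k-\Psi_{k-1}&\le-\frac{\mu k(k-1)}4\|x_k-x_{k-1}\|^2-(k-1)\langle e_{k-1},x_k-x_{k-1}\rangle+k\nu_k\\&\le\frac1\mu\|e_{k-1}\|^2+k\nu_k.\end{aligned}$$
We have $\Psi_0=0$, and Young's inequality gives $\Psi_n\ge\frac{\mu n(n+1)}8\|x_n-x^\star\|^2-\frac2\mu\|e_n\|^2$. Summing over $k$ proves (4.2).

(ii) By strong monotonicity of $T$, part (i) applies with $x^\star=\widetilde x$ and $\nu_k=0$. ∎

**Proposition 4.2.** *Let $(x_k)$ be generated by (4.1), and let $n\ge1$.*

(i) *If $\beta=4\Lambda^2/\mu$ and Assumption 2.1(i)–(iii) holds, then*
$$\|x_n-\widehat x\|\le\frac G\mu\sqrt{\frac{16\Lambda^2}{n^2}+2\delta^2}.\tag{4.3}$$
*Under the full Assumption 2.1, it follows that $\|x_n-\widetilde x\|\le\frac G\mu\big(\frac{4\Lambda}n+3\delta\big)$.*

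(ii) *If $\beta=0$ and Assumption 2.1 holds, then $\|x_n-\widetilde x\|\le8\Lambda G/(\mu\sqrt n)$.*

*Proof.* By (4.1) and (2.1), we have $\|u_k\|\le G$ and
$$w_k-V^*u_k\in Ax_k,\qquad u_k\in\partial\,{}^\varepsilon g\Big(Dx_k+\tfrac\beta k(u_{k-1}-u_k)\Big).\tag{4.4}$$

(i) Compare (4.4) with (2.3). Strong monotonicity of $A$ gives
$$\mu\|x_k-\widehat x\|^2\le\langle w_k,x_k-\widehat x\rangle-\langle u_k-\widehat u,D(x_k-\widehat x)\rangle+\delta G\|x_k-\widehat x\|.$$
Monotonicity of $\partial\,{}^\varepsilon g$ gives
$$-\langle u_k-\widehat u,D(x_k-\widehat x)\rangle\le\tfrac\beta k\langle u_k-\widehat u,u_{k-1}-u_k\rangle.$$
Since $\delta Gt\le\frac\mu2t^2+\frac{\delta^2G^2}{2\mu}$, Lemma 4.1(i) applies with $x^\star=\widehat x$ and
$$k\nu_k=\frac\beta2\Big(\|u_{k-1}-\widehat u\|^2-\|u_k-\widehat u\|^2-\|u_k-u_{k-1}\|^2\Big)+\frac{k\delta^2G^2}{2\mu}.$$
The choice of $\beta$ ensures that $\frac2\mu\|e_k\|^2\le\frac\beta2\|u_k-u_{k-1}\|^2$. The right-hand side of (4.2) is therefore at most
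$$\frac{2\Lambda^2\|\widehat u\|^2}\mu+\frac{n(n+1)\delta^2G^2}{4\mu}.$$
This proves (4.3). The second bound follows from (2.4).

(ii) When $\beta=0$, (4.4) shows that $w_k\in Tx_k$. Apply Lemma 4.1(ii) with $R=2\Lambda G$. ∎

We can now state the main result.

**Theorem 4.3.** *Let $n\ge1$, and suppose that $\varepsilon=0$ or, more generally, that $\mu\varepsilon\le2^{-9}\delta^2n^{-n-2}$. Then, over the instances satisfying Assumption 2.1,*
$$\frac{G}{40\mu}\min\Big\{\frac\Lambda n+\delta,\frac\Lambda{\sqrt n}\Big\}\ \le\ \mathcal E_n\ \le\ \frac{8G}\mu\min\Big\{\frac\Lambda n+\delta,\frac\Lambda{\sqrt n}\Big\}.\tag{4.5}$$
*The upper bound holds for every $\varepsilon\ge0$, and it is achieved by (4.1) with $\beta=4\Lambda^2/\mu$ or $\beta=0$.*

*Proof.* The upper bound is Proposition 4.2. Since $\delta\le\Lambda$, case (iii) of Theorem 3.5 applies, and so does case (i) if $\delta>0$. The lower bound then follows from
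$$\min\Big\{\frac\Lambda n+\delta,\frac\Lambda{\sqrt n}\Big\}\le2\max\Big\{\frac\Lambda n,\ \min\Big\{\delta,\frac\Lambda{\sqrt n}\Big\}\Big\}.\qquad∎$$

*Remark 4.4.*

(i) Let $\varepsilon=0$ and $\delta>0$. An error of $4\delta G/\mu$ is reached in $\lceil4\Lambda/\delta\rceil$ calls. By Theorem 3.5(i), a worst-case error below $\delta G/(20\mu)$ requires more than $(\Lambda/\delta)^2$ calls. A constant gain in accuracy thus squares the order of the cost.

(ii) The two mismatches considered in [6] behave differently. A mismatch on the quadratic term is part of $A$. As long as $A$ is strongly monotone, it leaves the $O(1/n)$ rate in calls to $g$ intact. Any positive mismatch level on the non-smooth term rules out this rate in the worst case.

## 5. A multiscale algorithm for the smoothed problem.

Theorem 3.5(i) requires $\varepsilon$ to be zero or extremely small. We now show that a restriction of this kind is necessary. In this section, $\varepsilon>0$, $\delta>0$, and $J$ is the smallest positive integer such that $2^{J-1}\mu\varepsilon\ge\Lambda^2$.

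Monotonicity of $T$ can only be used at points of its graph. The next lemma finds such points with a small residual. It uses recursive regularization, an idea that we take from Allen-Zhu [1].

**Lemma 5.1.** *Suppose that Assumption 2.1(ii)–(iii) holds, and let $B$ be maximally monotone and $\mu$-strongly monotone. With at most $4J\Lambda/\delta$ calls to $\mathcal O_g$, one can compute $x$ and $e$ such that*
$$e\in Bx+V^*\nabla\,{}^\varepsilon g(Dx),\qquad\|e\|\le11J\delta G.$$

*Proof.* The map $C=(\nabla\,{}^\varepsilon g)\circ D$ is $(\Lambda/\varepsilon)$-Lipschitz and bounded by $G$. Set $\mu_j=2^{j-1}\mu$ and $B_1=B$.

For $j=1,\dots,J$, let $y_j$ be the result of $\lceil\Lambda/\delta\rceil$ iterations of (4.1), with $(A,\mu,\beta)$ replaced by $(B_j,\mu_j,4\Lambda^2/\mu_j)$. Then set $B_{j+1}=B_j+\mu_j(\cdot-y_j)$. By induction, $B_j$ is $\mu_j$-strongly monotone. If $z_j$ denotes the zero of $B_j+D^*C$, then (4.3) gives
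$$\|y_j-z_j\|\le5\delta G/\mu_j.$$

The resolvent of $\mu_j^{-1}(B_j+D^*C)$ maps $y_j$ to $z_{j+1}$ and fixes $z_j$. By firm nonexpansiveness, both $\|z_{j+1}-y_j\|$ and $\|z_{j+1}-z_j\|$ are at most $\|y_j-z_j\|$. Hence, for $j<J$,
$$\|z_J-y_j\|\le\sum_{i=j}^{J-1}\frac{5\delta G}{\mu_i}=10\,\delta G\Big(\frac1{\mu_j}-\frac1{\mu_J}\Big).\tag{5.1}$$

Let $x=B_J^{-1}(-V^*Cy_J)$. Since $z_J=B_J^{-1}(-D^*Cz_J)$ and $\Lambda^2/\varepsilon\le\mu_J$, we get
$$\mu_J\|x-z_J\|\le\frac{\Lambda^2}\varepsilon\|y_J-z_J\|+\delta G\le6\delta G.$$
Together with (5.1), this gives $\mu_j\|x-y_j\|\le11\delta G$ for every $j\le J$. The vector
$$e=V^*(Cx-Cy_J)-\sum_{j<J}\mu_j(x-y_j)$$
belongs to $Bx+V^*Cx$, and $\|e\|\le\sum_{j\le J}\mu_j\|x-y_j\|\le11J\delta G$. The number of calls is $J\lceil\Lambda/\delta\rceil+2\le4J\Lambda/\delta$. ∎

**Theorem 5.2.** *Let $\varepsilon>0$ and $\delta>0$. For every $n\ge1$,*
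$$\mathcal E_n\le\frac G\mu\Big(\frac{4\Lambda}n+88\,J^{3/2}\sqrt{\frac{\Lambda\delta}n}\Big).\tag{5.2}$$
*The bound is achieved by a deterministic method that does not use $D^*$.*

*Proof.* Let $q=\lfloor n\delta/(4J\Lambda)\rfloor$. If $q=0$, then $\delta\le2\sqrt{J\Lambda\delta/n}$, and (5.2) follows from Proposition 4.2(i).

Otherwise, start from any $x_0$ and $e_0=0$. For $k=1,\dots,q$, obtain $(x_k,e_k)$ from Lemma 5.1 with
$$B=A+\alpha_k(\cdot-x_{k-1})+\tfrac{k-1}k\,e_{k-1}.$$
This takes at most $n$ calls, and $w_k\in Tx_k$ for each $k$. Lemma 4.1(ii) yields $\|x_q-\widetilde x\|\le44J\delta G/(\mu\sqrt{q+1})$. We conclude with $q+1\ge n\delta/(4J\Lambda)$. ∎

*Remark 5.3.*

(i) Take $\delta=\Lambda/\sqrt n$, which is the end of the plateau. If the conclusion of Theorem 3.5(i) holds for some $\varepsilon>0$, then (5.2) gives $\frac1{20}\le4n^{-1/2}+88J^{3/2}n^{-1/4}$. For large $n$, this forces $\mu\varepsilon/\Lambda^2\le2^{-cn^{1/6}}$ with an absolute constant $c>0$. The condition on $\varepsilon$ in Theorem 3.5(i) therefore cannot be replaced by a polynomial one.

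(ii) If $n\ge\Lambda/\delta$ and $0<\mu\varepsilon\le2^{-9}\delta^2n^{-5/2}$, Theorems 3.5(ii) and 5.2 give
$$\frac\delta{20}\le\frac{\mu\sqrt n}G\,\mathcal E_n\le92\,J^{3/2}\sqrt{\Lambda\delta}.$$
The exponent $1/2$ thus appears already for polynomially small $\varepsilon$. We have not determined the exact dependence on $\delta$ in this range.

## 6. Conclusion.

For a Lipschitz non-smooth term and under Assumption 2.1, we have determined the optimal worst-case error of the unsmoothed mismatched inclusion up to absolute constants. In this setting, the question on acceleration raised in [6] has a precise answer. The matched rate can be kept until the error reaches the order of the bias bound. After that, no method does better than a subgradient scheme by more than a constant factor.

Our lower bounds count calls to a function that is accessed as a black box. They do not exclude faster rates for particular penalties such as total variation. Our upper bounds assume exact resolvents of $A$ and do not cover non-Lipschitz terms such as the Poisson likelihood. Closing the gap in Remark 5.3(ii) remains open.
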